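\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\Race}{\mathsf{Race}}
\newcommand{\Guess}{\mathsf{Guess}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\capa}{\operatorname{cap}}

\title{Chinese Restaurant Game: Best Responses Are PSPACE-Complete with Two States and Binary Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Chinese restaurant game of Wang, Chen and Liu, identical customers choose tables in turn, learn the table sizes from publicly revealed signals, and dislike sharing. With perfect signals an equilibrium can be found greedily. With imperfect signals the known method is a recursion of exponential size. We prove that computing the equilibrium best response is PSPACE-complete, even with two states and binary signals, when the tables and the signal probabilities are part of the input. For the linear utility $R-n$, this holds for the first customer. For the equal-sharing utility $R/n$, it holds at a prescribed history, and it holds for the first customer with three states and three signals. The hardness does not depend on tie-breaking and persists for approximate equilibria of inverse polynomial accuracy. For the linear utility, even deciding whether it is better to play first or second is PSPACE-complete. The proof uses weak, asymmetric signals to make the public belief sweep repeatedly across an interval, so that competition for seats evaluates a quantified Boolean formula.
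\end{abstract}

\section{Introduction}
An agent who selects a shared resource of unknown quality has two things to estimate. She must judge how good each resource is, and she must predict how many others will use it. A user choosing a wireless channel, for example, can learn from the measurements of earlier users. She must also expect later users, who will know more, to join her if her channel turns out to be good.

Wang, Chen and Liu \cite{part1,part2} introduced the Chinese restaurant game to study this situation. Customers arrive one at a time, reveal a signal about the table sizes, and choose a table. A customer's utility depends on the size $R$ of her table and on the final number $n$ of customers there. Two questions drive their work: how can a customer find her optimal strategy, and is it better to come early or late?

Both questions have simple answers when signals are perfect. An equilibrium grouping is found greedily, and early customers can secure the best tables. The problem is also easy without the externality, since each customer then takes the table of largest expected size. When both effects are present, \cite{part1} gives a recursion over all future signals and choices. Its simulations show that the best position depends on the parameters in an intricate way.

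One might still hope for an efficient solution. All customers have the same utility function, each chooses a single table, and all past signals are public. With two states, everything that has been learned is a single number. We show that the game is nevertheless as hard as any problem solvable in polynomial space. With the tables and signal probabilities given as input, and the number of customers given in unary, computing the best response is PSPACE-complete in each of the following cases.
\begin{enumerate}
\item[(A)] The utility is $R-n$, there are two states and two signals, and the customer is the first one.
\item[(B)] The utility is $R/n$, there are two states and two signals, and the customer faces a prescribed history, which need not lie on the equilibrium path.
\item[(C)] The utility is $R/n$, there are three states and three signals, and the customer is the first one.
\end{enumerate}
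Equal sharing, $R/n$, is the utility simulated in \cite{part1}. The linear utility is the deal selection model of \cite{part2}, up to normalization. The numbers of states and signals in (A) and (B) are the smallest for which learning is possible. In all three cases, every approximate equilibrium of a suitable inverse polynomial accuracy prescribes the same hard choice. In the setting of (A), comparing the expected utilities of the first two customers is also PSPACE-complete.

The difficulty is that a reduction cannot assign roles to customers. They differ only in their beliefs, which lie on a line and are produced by independent, identically distributed signals given the state. We choose signals under which the belief usually rises by a small step and occasionally falls by a large one. It then crosses a fixed interval many times, always in the same direction. Customers with neighboring beliefs race for seats, and these races perform monotone logical operations. Negation and quantifiers come from customers who must predict how soon someone would join them.

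Section \ref{sec_rel} reviews related works, and Section \ref{sec_sys} gives the model and the upper bound. Section \ref{sec_rounds} shows how a deterministic seating process evaluates formulas. Section \ref{sec_signal} builds the signals and tables, and Section \ref{sec_eq} proves that equilibrium play follows the seating process. Section \ref{sec_pos} treats the order of play, and Section \ref{sec_con} concludes.

\section{Related Works}\label{sec_rel}
With a known state, the Chinese restaurant game is a sequential symmetric singleton congestion game. Besides the analysis in \cite{part1}, Groenland and Sch\"afer \cite{groenland} showed for a class containing these games that, in the absence of ties, subgame perfect outcomes are Nash equilibria and earlier players do at least as well as later ones.

The closest hardness results are due to Paes Leme, Syrgkanis and Tardos \cite{curse}. They proved that computing a subgame perfect equilibrium is PSPACE-complete for general congestion games and for scheduling on unrelated machines. Correa \emph{et al.} \cite{correa} proved NP-hardness for symmetric network routing with two players. PSPACE-hardness is also known for sequential matching \cite{kawase} and for dynamic routing \cite{ismaili}. These reductions encode a problem in differences between the players or in the combinatorial structure of their actions. Neither is available here.

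In social learning, H\k{a}z\l{}a \emph{et al.} \cite{hazla} proved that Bayesian opinion exchange on a network is PSPACE-hard. There the hard task is to compute a belief. In our game the belief is given by a product formula, and the hard task is to predict other customers. Partially observed Markov decision problems are PSPACE-hard as well \cite{pomdp}, but they have many hidden states and controlled transitions. Eyster \emph{et al.} \cite{eyster} studied learning from actions when congestion is caused by predecessors, so that agents need not predict their successors. To our knowledge, the complexity of the Chinese restaurant game has not been determined before.

We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete \cite{sm}. Two ideas in Section \ref{sec_rounds} are classical. Greedy assignment is closely related to comparator circuits \cite{mayr}, and wires can be crossed in the plane by means of logical gates \cite{gold}.

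\section{System Model}\label{sec_sys}
We use the imperfect signal model of \cite{part1}. There are $K$ tables and $N$ customers. A state $\theta$ is drawn from a finite set according to a known prior, and table $k$ has size $R_k(\theta)\ge0$. Given $\theta$, the signals $s_1,\dots,s_N$ are independent with a known distribution $f(\cdot|\theta)$ on a finite set. Customer $t$ observes the \emph{history} $(s_1,x_1,\dots,s_{t-1},x_{t-1},s_t)$ and chooses a table $x_t$. Her utility is $U(R_{x_t}(\theta),n_{x_t})$, where $n_k$ is the final number of customers at table $k$. We consider $U(R,n)=R-n$ and $U(R,n)=R/n$.

An instance lists the prior, the signal probabilities and the sizes as rational numbers, and gives $N$ in unary. We consider only histories whose signals have positive probability.

\subsection{Belief on State}
Choices carry no information beyond the revealed signals. The belief of customer $t$ is therefore
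\begin{equation}\label{eq_belief}
\Pr(\theta\mid s_1,\dots,s_t)\ \propto\ \Pr(\theta)\prod_{\tau\le t}f(s_\tau|\theta).
\end{equation}

\subsection{Best Response of Customers}
Strategies may be randomized and may depend on the whole history.

\begin{dfn}
A strategy profile is an \emph{$\epsilon$-equilibrium} if, at every history, each table chosen with positive probability gives an expected utility within $\epsilon$ of that of the best table, given the strategies of the later customers.
\end{dfn}

For $\epsilon=0$ this is subgame perfection. Breaking ties by table number gives a unique equilibrium, which is computed by the recursion of \cite{part1}. The problem \textsc{Best Response} asks whether this equilibrium chooses a given table at a given history.

\begin{thm}\label{thm_upper}
\textsc{Best Response} is in PSPACE, and the equilibrium expected utilities can be computed in polynomial space. If the numbers of tables and signal values are bounded, polynomial time suffices.
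\end{thm}
\begin{proof}
Let $H$ list the signals and choices of the first $t$ customers. For each state of positive posterior probability, let $W(H)_{k,\theta}$ be the expectation of $U(R_k(\theta),n_k)$ given $H$ and $\theta$, with $U(R,0)=0$. It is known when $t=N$. Otherwise, for each signal $s$, the next customer chooses the table $j(s)$ maximizing $\sum_\theta\Pr(\theta|H,s)W(H,s,j)_{j,\theta}$, and
\[
W(H)_{k,\theta}=\sum_s f(s|\theta)\,W(H,s,j(s))_{k,\theta}.
\]
The recursion has depth $N$. Every entry has a denominator dividing $N!\,Q^{N+1}$, where $Q$ is the product of the input denominators. Depth-first evaluation therefore uses polynomial space, and so does summing a customer's utility over all signal sequences. Finally, $W(H)$ depends only on the current grouping and the signal counts. These take polynomially many values when the numbers of tables and signal values are bounded.
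\end{proof}

\section{Seating in Rounds: How Competition for Seats Computes}\label{sec_rounds}
We first set beliefs and utilities aside. Suppose that two parties each take one seat per round, working down their own lists, and that one seat appears on both lists. The party that arrives first takes it. The other skips it, and so reaches every later seat one round earlier than it otherwise would. The result of one race is thus remembered and can decide later races. We now turn this observation into a model of computation.

\subsection{Register Programs}
There are integer registers $y_1,\dots,y_{T-1}$, initially zero, and $y_0=y_T=0$ always. Write $\Delta_e=y_{e-1}-2y_e+y_{e+1}$.

\begin{dfn}
A \emph{program} is a sequence of instructions of the following kinds, where $c$ is an integer.
\begin{itemize}
\item $\Race(e,c)$ adds $1$ to $y_e$ if $\Delta_e>c$.
\item $\Guess(e,c)$ does the same, except that when $\Delta_e=c$ it adds a freely chosen bit to $y_e$. This case is called a \emph{tie}.
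\item $\Test(e,c)$ changes nothing. It \emph{passes} if $y_e-y_{e+1}$, minus its value just before the guess on $e$, is at least $c$.
\end{itemize}
Guesses occur only on odd registers, at most once on each. Each guess is followed at some later point by exactly one test on the same register, and there are no other tests.
\end{dfn}

A choice of bits at the ties determines a \emph{run}. Given a run up to a tie, we define the \emph{rational bit} by backward induction. It is $1$ if and only if the matching test passes when we choose $1$ now and rational bits at all later ties.

\begin{lem}\label{lem_prog}
From a closed quantified Boolean formula $\Psi$ one can compute in polynomial time a program that starts with $\Guess(1,0)$, such that the rational bit at this first tie is $1$ if and only if $\Psi$ is true. The number of registers and all thresholds are polynomially bounded.
\end{lem}
\begin{proof}
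We may use an extra instruction that decrements a register unconditionally. Deleting these instructions afterwards shifts the registers by amounts known in advance, which can be absorbed into the later thresholds.

A word of bits is \emph{stored} if its bits occupy pairwise nonadjacent registers, in order, and all other registers are zero. Suppose that one neighbor of register $e$ is zero and the other holds a bit $v$.
\begin{itemize}
\item If $y_e=0$, then $\Race(e,0)$ \emph{copies} $v$ into $e$.
\item If $y_e$ is a bit, then $\Delta_e\ge0$ when $y_e=0$ and $\Delta_e\le-1$ when $y_e=1$. Hence $\Race(e,-1)$ always leaves $y_e=1$, and a decrement then \emph{erases} the bit.
\end{itemize}
Copying and erasing moves a bit by one place, provided that it does not become adjacent to another bit of the word. We can therefore pass between any two placements of a word with $O(T^2)$ instructions. First move the bits that must go left, starting with the leftmost. Then move those that must go right, starting with the rightmost.

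We need two more operations.
\begin{itemize}
\item \emph{Conjunction.} Place consecutive bits $u,v$ at $e-1,e+1$. Then $\Race(e,1)$ writes $u\wedge v$ at $e$, after which we erase $u$ and $v$.
\item \emph{Splitting.} Take an odd register $e$ not used for any other guess. Place a bit $v$ at $e+2$ and the preceding bits at registers at most $e-2$. Execute
\[
\Guess(e,0),\qquad\Race(e+1,1),\qquad\Test(e,1).
\]
The guess is a tie. If $1$ is chosen, then $y_e-y_{e+1}$ changes from $0$ to $1-v$, so the test passes exactly when $v=0$. The rational bit is thus $\neg v$, and it leaves $y_{e+1}=0$. We have replaced $v$ by $(\neg v,v)$.
\end{itemize}
Splitting and erasing give negation. They also give duplication, through $v\to(\neg v,v)\to(v,\neg v,v)\to(v,v)$. Writing $u|v=\neg(u\wedge v)$ and $w=u|v$, we obtain exclusive or by
\[
(u,v)\to(u,u,v,v)\to(u,w,v)\to(u,w,w,v)\to(u|w,\ w|v)\to u\oplus v.
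\]
The first four of these steps, with $\oplus$ in place of $|$, turn $(u,v)$ into $(v,u)$. Thus any Boolean formula can be evaluated on a stored word with polynomially many operations. If the word never has more than $G$ bits and there are at most $G$ splittings, then $T=6G+4$ leaves enough room, with the $i$th splitting made at $e=2G+2i-1$.

Take a new variable $u_1$ and write $\exists u_1(u_1\wedge\Psi)$ in prenex form, with variables $u_1,\dots,u_\kappa$ and matrix $F$. The program first executes $\Guess(2i-1,0)$ for $i=1,\dots,\kappa$. These are all ties, and their bits form a stored word $(u_1,\dots,u_\kappa)$. The program then evaluates $F$ and erases everything else. Finally, for each $i$ it does the following.
\begin{itemize}
\item If $u_i$ is existential, it moves $F$ to register $2i-1$ and executes $\Test(2i-1,1)$. This passes exactly when $F=1$.
\item If $u_i$ is universal, it moves $F$ to register $2i$ and executes $\Test(2i-1,0)$. This passes exactly when $F=0$.
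\end{itemize}
Fix $u_1,\dots,u_{i-1}$, and let $F_b$ be the final value of $F$ when $u_i=b$ and all later bits are rational. For an existential variable, the rational bit is $1$ exactly when $F_1=1$, so the result is $F_0\vee F_1$. For a universal variable, it is $1$ exactly when $F_1=0$, so the result is $F_0\wedge F_1$. By downward induction on $i$, the result is the truth value of the remaining quantified formula. In particular, the rational value of $u_1$ is the truth value of $\Psi$.
\end{proof}

\subsection{Preference Lists}
We implement this program with $T$ \emph{sites}, each having an ordered list of seats. Register $e$ lies between sites $e$ and $e+1$. Going through the instructions in order, we append seats as follows, where instruction $j$ has register $e$ and threshold $c_j$.
\begin{itemize}
\item A race appends one common seat $b_j$ to lists $e$ and $e+1$.
\item A guess appends the \emph{pair} of seats $a_e,b_j$ to list $e$, and the same seat $b_j$ to list $e+1$.
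\item A test appends a seat $a'_e$ to list $e+1$.
\end{itemize}
We also insert \emph{fillers}, which are seats that appear on one list only.

\begin{dfn}
In an \emph{orderly play}, the sites $1,\dots,T$ move in this order in each round, and each takes the first free seat on its list. The one exception is that a site which has come to its pair, and finds both seats free, may take either.
\end{dfn}

\begin{lem}\label{lem_lists}
One can choose in polynomial time the fillers, a number $D$ of rounds, a polynomial bound $L\ge D$ on the list lengths, and integers $d_e\in[3,D]$ for the guesses, such that every orderly play of $D$ rounds has the following properties.
\begin{enumerate}
\item[(i)] It determines a run, whose ties are met in program order. At a tie, site $e$ finds both seats of its pair free, and the bit is $1$ exactly when it takes $a_e$. The first move of the play is the first tie.
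\item[(ii)] Every site finds a free seat in every round. Each $a'_e$ is taken in a round determined by the run, at least three rounds after $a_e$.
\item[(iii)] If the guess on $e$ is a tie with bit $1$, then its test passes exactly when $a'_e$ is taken at least $d_e$ rounds after $a_e$.
\end{enumerate}
\end{lem}
\begin{proof}
For the moment, let every list end with infinitely many fillers, and let the play continue forever. A site \emph{reaches} a seat or pair in the round numbered one plus the number of earlier seats on its list that it takes itself.

When considering instruction $j$, let $y_e$ count the seats $b_{j'}$ with $j'<j$ that are common to lists $e,e+1$ and are taken by site $e+1$. Then site $i$ reaches its entry for instruction $j$ in round
\begin{equation}\label{eq_reach}
r_{i,j}+y_{i-1}-y_i,
\end{equation}
where $r_{i,j}$ is one plus the number of earlier seats on list $i$ that are not shared with list $i-1$.

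Let $M$ bound the number of instructions and all $|c_j|$, and put $P=10M$. Insert fillers so that
\[
r_{e,j}=1+(j-1)P,\qquad r_{e+1,j}=1+(j-1)P+c_j
\]
for a race or guess, and $r_{e+1,j}=1+(j-1)P$ for a test. This is possible because $c_1=0$ and successive prescribed values on one list differ by at least $P-2M\ge2$.

At a race or guess, \eqref{eq_reach} shows that the arrival round of site $e$ minus that of site $e+1$ is $\Delta_e-c_j$. Site $e$ moves first within a round. So site $e+1$ wins a race exactly when $\Delta_e>c_j$. At a guess there are three cases. If $\Delta_e>c_j$, site $e+1$ takes $b_j$ before site $e$ arrives. If $\Delta_e<c_j$, site $e$ has time to take both seats of the pair. If $\Delta_e=c_j$, site $e+1$ gets $b_j$ exactly when site $e$ first takes $a_e$. By induction on $j$, the counts $y_e$ follow a run. A tie at instruction $j$ occurs within $M$ rounds of $1+(j-1)P$, so ties occur in program order. Since $r_{1,1}=1$, this proves (i).

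Let $j<j'$ be the guess and the test on $e$. By \eqref{eq_reach}, seat $a_e$ is taken by round $(j-1)P+M+2$. Seat $a'_e$ is taken in a round determined by the run and at least $1+jP-M$. The difference is at least $P-2M-1\ge3$.

At a tie with bit $1$, seat $a_e$ is taken in the round in which site $e+1$ reaches $b_j$. Applying \eqref{eq_reach} twice to site $e+1$, the delay until $a'_e$ is taken equals $(j'-j)P-c_j$ plus the change in $y_e-y_{e+1}$. Thus (iii) holds with $d_e=(j'-j)P-c_j+c_{j'}$.

Put $D=MP$. Then $3\le d_e\le D$, and all seats other than fillers are taken by round $D$. Keeping only $D$ final fillers on each list does not affect the first $D$ rounds, and (ii) follows.
\end{proof}

\section{Imperfect Signal Model: How Learning Creates the Rounds}\label{sec_signal}
We now build a restaurant in which the sites are values of the public belief. Set
\begin{equation}\label{eq_param}
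\gamma=\frac1{8L},\qquad\eta=\frac{\gamma}{10L},\qquad\delta=\frac{\delta_0\eta}{L},\qquad
J=\Big\lceil\frac{6T}{\eta\delta}\Big\rceil,\qquad\lambda=1+\frac\eta J.
\end{equation}
The constants in the finitely many $O(\delta)$ terms below are absolute. We fix the rational constant $\delta_0>0$ so small that each of these terms is less than $\eta/(300L)$ in absolute value.

\subsection{Movement of the Belief}
There are two equally likely states and two signals, $+$ and $-$. Let $f(-|\theta)=q_\theta$, where
\[
q_1=\frac1{1+\lambda+\dots+\lambda^J},\qquad q_2=\lambda^Jq_1.
\]
Then $(1-q_1)/(1-q_2)=\lambda$ and $q_1/q_2=\lambda^{-J}$. Consider the walk on the integers that starts at $0$, steps by $+1$ at each signal $+$, and \emph{jumps} by $-J$ at each signal $-$. A customer's \emph{location} is the value of this walk after her own signal. By \eqref{eq_belief}, a customer at location $z$ gives state $1$ the probability
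\[
g_z=\frac{\lambda^z}{1+\lambda^z}.
\]
In state $1$ the drift is $\mu=1-(J+1)q_1$. The average of $1,\lambda,\dots,\lambda^J$ lies between $1+\eta/2$ and $\exp(\eta)$, so
\begin{equation}\label{eq_mu}
\eta/3\le\mu\le\eta.
\end{equation}
In particular, every $O(\delta)$ term is less than $\mu/(100L)$.

\begin{lem}\label{lem_walk}
There is a polynomially bounded, efficiently computable $N_0$ such that the following hold in state $1$ for the infinite walk $(Z_n)$ started at any $z\in[1,T]$.
\begin{enumerate}
\item[(i)] It returns to $z$ at least $d$ times with probability $(1-\mu)^d$.
\item[(ii)] With probability at least $1-2\delta$ it is \emph{clean}, meaning that no jump starts or ends in $[1,T]$ and that $Z_n>T$ for all $n\ge N_0$.
\end{enumerate}
\end{lem}
\begin{proof}
The Kesten--Spitzer--Whitman theorem \cite[Sec.~4]{spitzer} states that, for a walk on the integers with independent and identically distributed steps, the number of distinct points visited in $n$ steps, divided by $n$, converges almost surely to the probability of never returning to the start. Our walk satisfies $Z_n/n\to\mu>0$ almost surely, and it visits every integer between its start and its maximum. The limit is therefore $\mu$. The strong Markov property gives (i).

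It follows that each integer is visited at most $1/\mu$ times in expectation. A jump that starts or ends in $[1,T]$ starts from one of $2T$ integers. The expected number of such jumps is at most $2Tq_1/\mu\le6T/(J\eta)\le\delta$.

For $n\ge2T/\mu$, Hoeffding's inequality \cite{hoeffding} gives
\[
\Pr(Z_n\le T)\le\exp\Big(-\frac{n\mu^2}{2(J+1)^2}\Big).
\]
The sum of these bounds over $n\ge N_0$ is at most $\delta$ for an $N_0$ polynomial in $J$, $1/\eta$ and $1/\delta$.
\end{proof}

Inside $[1,T]$, a clean walk first visits $z+1,\dots,T$ and then makes a number of complete \emph{sweeps} $1,\dots,T$. This number equals the number of returns to $z$. The sweeps will be the rounds of an orderly play.

\subsection{Values of Tables}
Each filler and each $b_j$ becomes a table of capacity $1$. The seats $a_e$ and $a'_e$ together become one table $A_e$ of capacity $2$, which is on lists $e$ and $e+1$. We call these the \emph{listed tables}. Since guesses use odd registers, each list contains at most one table of capacity $2$. For $z\notin[1,T]$, list $z$ is empty. Capacities are only bookkeeping: the game allows them to be exceeded, and we will prove that customers never choose to do so.

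Give each table $k$ on list $i$ a weight $w_i(k)$. Normally, the $\ell$th entry from the end of the list has weight $(\ell+1)\gamma$. If list $e$ contains a pair $a_e,b_j$, we use this rule only before the pair, and put
\begin{equation}\label{eq_w}
w_e(A_e)=\gamma,\qquad w_e(b_j)=\gamma+(d_e-\tfrac12)\mu,\qquad w_e(k)=\gamma+\mu+\ell\mu/L
\end{equation}
for the entries $k$ after the pair, again with $k$ the $\ell$th from the end. All weights lie in $[\gamma,1/4]$.

Next, give each table an affine function $V_k$ on $[0,1]$. It will be the expected utility of the table at full capacity, as a function of the belief. Let $\Lambda=180/(\lambda-1)^2$.
\begin{itemize}
\item For each $i=0,\dots,T$, add $N'$ \emph{spare tables} of capacity $1$, with $N'$ specified below. Their function is the line that meets the parabola $\Lambda g^2$ at $g_i$ and $g_{i+1}$. Let $\Phi$ be the maximum of these $T+1$ lines. It is convex, and $\Phi(g_z)=\Lambda g_z^2$ for $0\le z\le T+1$.
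\item If $k$ is on list $i$ only, then $V_k$ is the tangent to the parabola at $g_i$, raised by $w_i(k)$.
\item If $k$ is on lists $e$ and $e+1$, then $V_k$ is the line with $V_k(g_i)=\Phi(g_i)+w_i(k)$ for $i=e,e+1$.
\end{itemize}

\begin{lem}\label{lem_lines}
All tables satisfy $|V_k|\le2\Lambda$ on $[0,1]$. For every listed table $k$ and integer $z$, the difference $V_k(g_z)-\Phi(g_z)$ equals $w_z(k)$ if $k$ is on list $z$, and is at most $-4$ otherwise.
\end{lem}
\begin{proof}
By \eqref{eq_param}, $\lambda^{T+1}\le1+\delta$. For $0\le z\le T$ we therefore have
\[
g_{z+1}-g_z=\frac{\lambda^z(\lambda-1)}{(1+\lambda^z)(1+\lambda^{z+1})}\in\Big[\frac{\lambda-1}6,\frac{\lambda-1}4\Big],
\]
and $\Lambda(g_{z+1}-g_z)^2\ge5$. The tangents and secants used above are bounded in absolute value by $\Lambda$ on $[0,1]$. The affine interpolation of two weights is bounded by $\frac14+\frac{3}{2(\lambda-1)}\le\Lambda$. This gives the first claim.

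The equality on list $z$ holds by construction. For a table on list $i$ only, the difference at $z=i\pm1$ is at most $-5+\frac14$. For a table on lists $e,e+1$, the difference at $z=e-1$ and $z=e+2$ is at most $-10+\frac14+\frac38$. The function $V_k-\Phi$ is concave and is positive at the table's own sites. It therefore stays below $-4$ at all more distant locations.
\end{proof}

\subsection{Sizes of Tables}
Write $V_{k,1}=V_k(1)$ and $V_{k,2}=V_k(0)$, and let $\capa(k)$ be the capacity of $k$. Let $N_1=(DT+1)N_0$. Let $m$ be the least integer with $m\ge\Lambda/\delta$ and $m\equiv1\pmod{J+1}$. Note that $|V_{k,\theta}|/m\le2\delta$.

\emph{Case (A).} Take $N=N'=N_1$ and $R_k(\theta)=V_{k,\theta}+2\Lambda+\capa(k)$. We normalize utilities by subtracting $2\Lambda$.

\emph{Case (B).} A table of capacity $1$ has size $1+V_{k,\theta}/m$. A table of capacity $2$ has size $(m+1)(1+V_{k,\theta}/m)$. The prescribed history begins with $m-1$ customers being seated at each table of capacity $2$. Their signals come in blocks of one $-$ and $J$ signals $+$, so that the walk is back at $0$ afterwards. They are followed by $N'=N_1$ further customers. From now on, histories, capacities and customer numbers refer only to these further customers. We normalize a utility $U$ to $m(U-1)$.

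In both cases the normalized utility at table $k$ in state $\theta$ is
\begin{equation}\label{eq_pay}
\begin{cases}
V_{k,\theta}+1+O(\delta)&\text{if $k$ has capacity $2$ and one occupant,}\\
V_{k,\theta}&\text{if $k$ is exactly full,}\\
\text{at most }V_{k,\theta}-\frac12&\text{if $k$ is over capacity.}
\end{cases}
\end{equation}
This is immediate in (A). In (B), a vacancy gains $1+V_{k,\theta}/m$, and exceeding the capacity loses at least $(m+V_{k,\theta})/(m+2)$.

\emph{Case (C).} Without customers seated in advance, a vacancy doubles the utility, which is too large an effect. We therefore arrange that vacancies occur only in a rare third state. Put $\beta=2/m$ and $\sigma=\delta/N_1$, and use the prior $(\frac{1-\beta}2,\frac12,\frac\beta2)$. Signals in states $1$ and $2$ are as before. In state $3$, a new signal $*$ occurs with probability $\sigma$, and otherwise the signal is drawn as in state $1$. Let
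\[
V_{k,3}=V_{k,1},\qquad R_k(\theta)=\capa(k)\,(1+V_{k,\theta}/m),\qquad N'=N_1+\lceil N_1/\delta^2\rceil.
\]
Let $N$ be the total capacity of the listed and spare tables. Finally, add $N$ \emph{reserve tables}, of size $3$ in state $3$ and size $0$ otherwise. We again normalize $U$ to $m(U-1)$.

\section{Equilibrium with Imperfect Signal: The Cost of Looking Ahead}\label{sec_eq}
Fix one of the three cases, and fix any $\delta$-equilibrium for the normalized utilities.

\subsection{Expected Utility of a Seat}
Call a history \emph{admissible} if no table is over capacity and, in case (C), no signal $*$ has occurred and no reserve table has been used.

\begin{lem}\label{lem_value}
Consider an admissible history of a customer $t\le N'$ at location $z$.
\begin{enumerate}
\item[(i)] If some table on list $z$ has a free seat, she takes such a seat. Otherwise she takes an empty spare table.
\item[(ii)] Suppose that $t\le N_1-N_0$ and that a table $k$ on list $z$ has a free seat. Her expected utility from choosing $k$ is
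\[
\Phi(g_z)+w_z(k)+\pi+O(\delta).
\]
Here $\pi=0$ if she would fill $k$. Otherwise $\pi$ is the probability, in state $1$ and given that she chooses $k$, that none of the next $N_0$ customers joins her.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Cases (A) and (B).} We prove (i) by backward induction. If the customer takes a free seat, later customers never exceed a capacity. By \eqref{eq_pay}, the expected utility of a free seat at $k$ is then between $V_k(g_z)$ and $V_k(g_z)+2$, and equals $V_k(g_z)$ if she fills $k$.

An empty copy of every spare table is available, so the best empty spare table gives exactly $\Phi(g_z)$. By Lemma \ref{lem_lines}, a full table gives at most $\Phi(g_z)-\frac14$, and a listed table that is not on list $z$ gives at most $\Phi(g_z)-2$. A free seat at a table on list $z$ gives at least $\Phi(g_z)+\gamma$. These gaps exceed $\delta$, which proves (i).

For (ii), only the case of an empty table $A_e$ remains. By (i), only customers at locations $e$ and $e+1$ can join her. By Lemma \ref{lem_walk}(ii), her probability of staying alone in state $1$ is $\pi+O(\delta)$. Now take any continuation of the play, stopped at the moment when someone joins her. The walk has moved by at most one in total, and the choice probabilities depend only on the history. The probabilities of this continuation in the two states therefore differ by a factor of at most $\lambda$. Summing over these continuations, her probability of staying alone is $\pi+O(\delta)$ in state $2$ as well. Now (ii) follows from \eqref{eq_pay}.

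\emph{Case (C).} We first use unnormalized utilities. After a signal $*$, the state is known to be $3$. By backward induction every customer then takes an empty reserve table. It gives $3$, while every other choice gives at most $2+4\delta$.

At an admissible history of any customer $t\le N$, some listed or spare table has a free seat. Again by backward induction, the customer takes such a seat. It gives at least $1-2\delta$, a full table gives at most $\frac23(1+2\delta)$, and a reserve table gives at most $3\beta$. In states $1$ and $2$, all listed and spare tables therefore end up exactly full.

Let $g'$ be her posterior probability of $\{1,3\}$, and $p_3$ that of state $3$. Then
\[
\frac{g'}{1-g'}=\lambda^z\big(1-\beta+\beta(1-\sigma)^t\big),\qquad
p_3=\frac{g'\beta(1-\sigma)^t}{1-\beta+\beta(1-\sigma)^t}\le\beta.
\]
The normalized expected utility of a free seat at $k$ is
\begin{equation}\label{eq_C}
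V_k(g')+p_3\,(m+V_{k,3})\Pr(k\text{ ends below capacity}\mid\theta=3).
\end{equation}
Since $|g'-g_z|\le\beta$ and the slope of $V_k$ is at most $4\Lambda$ in absolute value, the first term is $V_k(g_z)+O(\delta)$. The second term lies in $[0,3]$, and vanishes if she fills $k$. For $t\le N'$ an empty copy of every spare table is available, so (i) follows from Lemma \ref{lem_lines} as before.

Under the assumptions of (ii), we have $g'=\frac12+O(\delta)$ and $(1-\sigma)^t=1-O(\delta)$. Hence $p_3(m+V_{k,3})=1+O(\delta)$. Play in state $3$ can be generated by running play in state $1$ and interrupting it at an independent geometric time, that of the first $*$. Except with probability $O(\delta)$, the walk is clean and this time lies in $(t+N_0,N']$. On that event, (i) shows that she stays alone at $A_e$ exactly when none of the next $N_0$ customers joins her. The probability in \eqref{eq_C} is thus $\pi+O(\delta)$.
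\end{proof}

\subsection{Equilibrium Play and Hardness of Best Response}
We identify a customer at location $z\in[1,T]$ with a move of site $z$. The first and second occupants of $A_e$ take $a_e$ and $a'_e$, respectively.

\begin{dfn}
An admissible history of customer $t$ is \emph{regular} if the following conditions hold.
\begin{itemize}
\item She is the $\nu$th customer located in $[1,T]$, where $\nu\le DT$ and $t\le\nu N_0$.
\item No jump so far has started or ended in $[1,T]$.
\item The earlier customers in $[1,T]$ have followed an orderly play, and all others have taken spare tables.
\end{itemize}
\end{dfn}

\begin{lem}\label{lem_follow}
At every regular history, the customer continues the orderly play. At a tie on register $e$, she chooses $A_e$ if and only if the rational bit is $1$.
\end{lem}
\begin{proof}
We use downward induction on $\nu$. Let $z$ be her location. Since $t\le N_1-N_0$, Lemma \ref{lem_value} applies. List $z$ has a free seat by Lemma \ref{lem_lists}(ii). She therefore takes a free seat at a table on that list whose \emph{score} $w_z(k)+\pi$ is within $O(\delta)$ of the largest.

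We first bound $\pi$ without assuming that her move is orderly. Suppose that she takes an empty table of capacity $2$. At most $L$ free seats then remain at the tables on list $z$. By Lemma \ref{lem_value}(i), $L$ returns to $z$ within the next $N_0$ steps fill them all. Lemma \ref{lem_walk} and \eqref{eq_mu} give
\begin{equation}\label{eq_crude}
\pi\le1-(1-\mu)^L+2\delta\le\gamma/10+2\delta.
\end{equation}

\emph{Case 1: list $z$ has no pair, or its first free seat precedes the pair.} The weight of the first free seat exceeds every later weight by at least $\gamma$. By \eqref{eq_crude}, she takes this seat.

\emph{Case 2: $z=e$ has a pair, and $a_e$ has been taken.} Now $\pi=0$ for every table on her list with a free seat. By \eqref{eq_w}, the scores of the remaining entries decrease along the list with gaps of at least $\mu/L$. The second seat of $A_e$, if free, has score $\gamma$, which is lower than all of them by at least $\mu$. She takes the first free seat of her list.

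\emph{Case 3: $z=e$ has come to its pair $a_e,b_j$, and $a_e$ is free.} Choosing $A_e$ is an orderly move. Suppose that she makes it and that the subsequent walk is clean. All later visits to $[1,T]$ occur by time $t+N_0\le(\nu+1)N_0$. By Lemma \ref{lem_value}(i) and the induction hypothesis, those in the first $D$ rounds are regular, and they follow an orderly play with rational bits.

This determines the run. By Lemma \ref{lem_lists}(ii), it also determines a number $d\in[3,D]$ such that $a'_e$ is due to be taken $d$ rounds after the present one. She is joined exactly when the walk makes at least $d$ further sweeps. By Lemma \ref{lem_walk},
\[
\pi=1-(1-\mu)^d+O(\delta).
\]
Since $0\le d\mu-1+(1-\mu)^d\le L^2\mu^2/2\le\mu/160$, we obtain
\begin{equation}\label{eq_score}
\big|\,\text{score of }A_e-(\gamma+d\mu)\,\big|\le\mu/10.
\end{equation}
The entries after the pair have scores at most $\gamma+2\mu$. She therefore takes $A_e$ or, if it is free, $b_j$. Either move is orderly.

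At a tie, $b_j$ is free and has score $\gamma+(d_e-\frac12)\mu$. By \eqref{eq_score}, she takes $A_e$ if $d\ge d_e$, and $b_j$ if $d\le d_e-1$. By Lemma \ref{lem_lists}(iii), $d\ge d_e$ holds exactly when the test passes with bit $1$ now and rational bits later. This is the definition of the rational bit.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm_main}
In each of the cases \textup{(A)}, \textup{(B)} and \textup{(C)}, \textsc{Best Response} is PSPACE-complete. More precisely, from a closed quantified Boolean formula $\Psi$ one can compute in polynomial time an instance and a history of the stated kind, two tables $A$ and $B$, and a number $\epsilon>0$, such that:
\begin{enumerate}
\item[(i)] the table sizes and $1/\epsilon$ are bounded by a polynomial in the length of $\Psi$;
\item[(ii)] in every $\epsilon$-equilibrium, the customer at that history chooses $A$ with probability one if $\Psi$ is true, and $B$ with probability one if $\Psi$ is false.
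\end{enumerate}
\end{thm}
\begin{proof}
Membership in PSPACE is Theorem \ref{thm_upper}. For hardness, apply the construction to the program of Lemma \ref{lem_prog}. The quantities $T,L,1/\delta,J,\Lambda,m,N$ and $K$ are polynomially bounded. All rational numbers used, including $\lambda^J$, have polynomial length and can be computed in polynomial time. Take $\epsilon=\delta$ in case (A) and $\epsilon=\delta/m$ in the other cases, so that an $\epsilon$-equilibrium is a $\delta$-equilibrium after normalization.

Let customer $1$ receive the signal $+$. In case (B), she is the first customer after those seated in advance. Her location is $1$, and her history is regular with $\nu=1$. By Lemma \ref{lem_lists}(i), she faces the first tie. By Lemmas \ref{lem_follow} and \ref{lem_prog}, she chooses $A=A_1$ if $\Psi$ is true and $B=b_1$ otherwise.
\end{proof}

Thus, unless $\mathrm P=\mathrm{PSPACE}$, no algorithm running in time polynomial in the input length and $1/\epsilon$ can even name a table that some $\epsilon$-equilibrium uses at a given history.

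\section{Advantage of Playing Positions: First or Second}\label{sec_pos}
An early customer has more seats to choose from, and a late customer has more information. We show that this trade-off is already hard to resolve for the first two customers. Expected utilities in this section are taken before any signal is drawn.

\begin{thm}\label{thm_pos}
For the utility $R-n$ with two states and two signals, it is PSPACE-complete to decide whether customer $2$ has a higher equilibrium expected utility than customer $1$, with ties between tables broken by table number. On the hard instances, the answer is the same in every $\epsilon$-equilibrium, for an inverse polynomial $\epsilon$.
\end{thm}
\begin{proof}
Membership follows from Theorem \ref{thm_upper}. For hardness, start from case (A) with $\epsilon=\delta$. Add one customer, and change the prior probability of state $1$ to $g_{-1}$, so that the walk starts at $-1$. Let $p\ge\frac12$ be the probability that the first two signals are both $+$. Let $V_0$ be the line of the spare tables through $g_0$ and $g_1$, so that $\Phi(g_z)=V_0(g_z)$ for all $z\le1$. Add a table $C$ of capacity $1$ with function $V_0+\alpha$, where
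\[
\alpha=p\,\big(\gamma+(d_1-\tfrac14)\mu\big)\in(\delta,\tfrac14).
\]
Once $C$ is full, Lemmas \ref{lem_value} and \ref{lem_follow} apply to the remaining customers without change, because $V_0+\alpha\le\Phi+\frac14$.

Measure each customer's conditional expected utility relative to $V_0$ at her belief. Since $V_0$ is affine and the expected belief equals the prior, this subtracts the same constant from both expectations.

Customer $1$ has location at most $0$. Table $C$ gives her $\alpha$, and every other table gives at most $0$, whatever the later customers do. She takes $C$ and obtains $\alpha$.

With probability $1-p$, customer $2$ has a negative location and obtains a value in $[-\delta,0]$. With probability $p$, she has location $1$ and faces the first tie. There she obtains $\gamma+(d_1-\frac12)\mu$ if $\Psi$ is false. If $\Psi$ is true, she obtains at least $\gamma+(d_1-\frac1{10})\mu-O(\delta)$, by \eqref{eq_score}. Her expectation is therefore at most $\alpha-p\mu/4$ in the first case, and at least $\alpha+p\mu/10$ in the second.
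\end{proof}

\section{Conclusion}\label{sec_con}
Public Bayesian learning and congestion among identical customers are each easy to handle alone. We have shown that their combination in the Chinese restaurant game makes the best response PSPACE-complete, already with two states and binary signals. Unless $\mathrm P=\mathrm{PSPACE}$, the recursion of Wang, Chen and Liu has no polynomial-time replacement in general. For the linear utility, the same is true of any method that determines which of two positions is better.

The construction uses many tables, which by Theorem \ref{thm_upper} cannot be avoided with a bounded number of signals unless $\mathrm P=\mathrm{PSPACE}$. It also uses weak, asymmetric signals that depend on the instance. We have not determined the complexity for symmetric binary signals, or for the first customer under equal sharing with only two states.

\end{document}
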